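# How Much Can an Experiment Improve Treatment Prioritization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organization that ranks people by baseline predictions can experiment to learn what those predictions miss. Fernández-Loría, Hou, and Loría showed that sampling $K$ groups equally and ranking by estimated effects pays off only after $Kw/U$ observations, where $U$ is the effect variance the baseline misses at the treatment cutoff and $w$ is the outcome variance. We determine the largest gain available from *any* design and *any* ranking, with sharp constants, when groups are many and their departures from the baseline are small and independent. The relevant experiment size is $n^\circ=Kgw/\sqrt U$, where $g$ is the population density at the cutoff. Over a wide range of smaller sizes $n$, the best sequential experiment captures a share $(3n/4n^\circ)^{2/3}$ of the gain from knowing every effect. The best one-stage experiment needs about 1.69 times as many people. In this range, the optimum can be reached without knowing $U$ exactly when $nU$ grows without bound. A more general formula requires no density at the cutoff.

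**Keywords:** treatment prioritization, value of experimentation, sequential design

## 1 Introduction

Most organizations that consider a targeting experiment already have a ranking. A retailer has purchase scores, a clinic has risk scores, and a benefits office has an index of need. These **baseline predictions** describe outcomes without treatment. The best ranking they support orders people by the **baseline-conditioned average treatment effect (BATE)**. It overlooks differences among people who share a baseline, and an experiment is the natural way to find them.

Fernández-Loría, Hou, and Loría (2022), whose terminology we adopt, call these differences **forgone heterogeneity**. Their main result is that an effect estimate improves on the BATE when forgone heterogeneity at the treatment cutoff, $U$, exceeds the estimate's mean squared error there. With $K$ equally sampled cells and outcome variance $w$, raw estimates break even at $n^*=Kw/U$ treated people. Knowing every effect would gain $gU/2$, where $g$ is the density of the BATE at the cutoff.

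That result evaluates a given estimate. *How much can the best experiment and the best ranking gain together?* We answer with matching upper and lower bounds. The upper bounds cover every sequential design and every use of the data, even by an organization that knows the distribution of effects.

*Learning at the margin.* The size that matters is $n^\circ=g\sqrt U\,n^*$, a vanishing fraction of $n^*$ when forgone heterogeneity is small. Well above $n^\circ$, a one-stage experiment captures essentially the whole gain. Well below it, the best gain follows a two-thirds power law, whose constant depends on the distribution of forgone heterogeneity only through $U$.

*Learning how much there is to learn.* The best design depends on $U$, which is rarely known. In the range of the power law, a pilot makes up for this at negligible cost once $n$ is large relative to $w/U=n^*/K$. When $n$ is of order $w/U$ or less, no procedure can.

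Table 1 compares the results.

**Table 1: Four ways to use $n$ treated people.** Shares of the full-information gain $gU/2$, to leading order. The first two rows follow from the earlier result (Section 2.2). The last two are Proposition 2(a).

| Experiment | Ranking | Share of the gain |
|---|---|---|
| Equal across cells | Raw estimates | $1-n^*/n$ |
| Equal across cells | Best linear shrinkage | $n/(n+n^*)$ |
| Best one-stage | Best possible | $(3\rho n/4n^\circ)^{2/3}$, with $\rho\approx0.59$ |
| Best sequential | Best possible | $(3n/4n^\circ)^{2/3}$ |

For a sense of scale, take 1,000 cells, treated outcome rates near 10%, a BATE spread evenly over ten percentage points, and $\sqrt U$ of half a point. Then $n^*$ is 3.6 million and $n^\circ$ is 180,000. With 18,000 treated people, raw estimates are far from breaking even, and the formulas in the other rows give 0.5%, 13%, and 18%.

## 2 Prioritization After an Experiment

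The population consists of $K$ cells of equal size. Cell $i$ has a known baseline $\theta_i$, a BATE $m_i$, and an effect
$$\beta_i=m_i+Z_i,\qquad m_1\ge\dots\ge m_K .$$
We call $Z_i$ its **departure**. Given the departures, treated participants in cell $i$ have independent Bernoulli outcomes with mean $p_i+Z_i$, where $p_i=\theta_i+m_i$. Write
$$U_i=\operatorname{Var}(Z_i),\qquad w_i=p_i(1-p_i),\qquad r_i=U_i^2/w_i .$$
The **learning rate** $r_i$ is the variance of the revision that a first observation makes to the cell's expected effect.

**Assumption 1 (Small departures).** The $Z_i$ are independent with mean zero. For a fixed $\kappa$ and a scale $0<t\le1/(2\kappa)$, every cell has $|Z_i|\le t$, $U_i\ge t^2/\kappa$, and $w_i\ge1/\kappa$.

Limits are taken along sequences of such problems. We write $a\sim b$ for $a/b\to1$ and $a\ll b$ for $a/b\to0$. We write $a\asymp b$ when the ratio is bounded away from zero and infinity.

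### 2.1 Measuring the Gain

Capacity allows $k$ cells to be treated, with $1\le k<K$. BATE prioritization selects $a_i^0=\mathbf 1\{i\le k\}$.

A **procedure** recruits at most $n\ge1$ treated participants, choosing each one's cell in light of earlier outcomes. It then selects $A\in\{0,1\}^K$ with $\sum_iA_i=k$. It may randomize, but both constraints must hold in every realization. It is **one-stage** if it fixes all cell sample sizes before seeing any outcome. Its **gain** is
$$G=\frac1K\,\mathbb E\sum_i\beta_i(A_i-a_i^0).$$
Let $G^*$ be the supremum of $G$ over all procedures and $G_1^*$ the supremum over one-stage procedures. Until Section 5, a procedure may know everything except the realized departures.

### 2.2 The Equal Experiment as a Benchmark

The following is a finite-cell counterpart of the setting of the earlier result.

**Assumption 2 (Smooth cutoff).** Assumption 1 holds, $t\to0$, $Kt\to\infty$, and $k=\lfloor uK\rfloor$ for a fixed $u\in(0,1)$. There are fixed continuously differentiable functions $m,p$ on $[0,1]$, with $m'<0$, such that $m_i=m(i/K)$ and $p_i=p(i/K)$. The law of $Z_i/t$ is $\nu_{i/K}$, for a fixed family $(\nu_y)$ that is weakly continuous at $y=u$.

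The quantities at the cutoff are then
$$g=\frac1{|m'(u)|},\qquad U=t^2\operatorname{Var}(\nu_u),\qquad w=p(u)\{1-p(u)\},\qquad r=\frac{U^2}{w},$$
and the two experiment sizes are $n^*=Kw/U$ and $n^\circ=Kgw/\sqrt U$.

Proposition 8 of Fernández-Loría, Hou, and Loría (2022) concerns a continuous population and an estimate that averages to the BATE given the baseline. When departures and errors are of order $t$, and under regularity conditions, the estimate gains
$$\frac g2\,\{U-\text{mean squared error at the cutoff}\}+o(t^2).\tag{1}$$
Under equal sampling, putting weight $\omega$ on each cell's estimated departure gives error $(1-\omega)^2U+\omega^2Kw/n$. Substituting $\omega=1$ and the best weight, $\omega=n/(n+n^*)$, gives the first two rows of Table 1. Shrinkage thus removes the loss, but a fixed share of the gain still costs order $n^*$.

### 2.3 Related Work

Casacuberta and Hardt (2026) obtain a $(1-\epsilon)$-optimal allocation from $O(K\log K/\epsilon)$ observations when effects are smoothly distributed. They use no prior ranking. Because BATE prioritization is already within order $U$ of the optimum, improving on it through their guarantee takes order $K/U$ observations, up to the logarithm. Coey and Hung (2022) study the regret of empirical Bayes selection with given noise levels. Simester, Timoshenko, and Zoumpoulis (2025) compute sample sizes for training and certifying targeting policies.

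Collecting data near a decision boundary is an established idea. Chen, Ascarza, and Netzer (2024) use it in targeting experiments, and Cortes-Gomez et al. (2026) characterize optimal screening when a screen reveals a person's status. Frazier and Powell (2010), Azevedo et al. (2020), and Sudijono et al. (2024) divide a one-stage budget among alternatives. Our contributions are the optimal gain with its constants, the exact value of sequential sampling in small experiments, and the threshold for attaining the optimum without knowing $U$.

The proofs borrow several ideas. Pricing the constraints to separate the cells follows Whittle (1988); see Xie and Frazier (2013) and Hu and Frazier (2017) for related decompositions in selection problems. Our sampling rule is a test of Wald's (1947) type. Its piecewise quadratic value appears in the Brownian search model of Branco, Sun, and Villas-Boas (2012), and the stopping problem in Proposition 2(b) goes back to Chernoff (1961). Our posterior variance bound uses Whitt's (1985) log-concavity comparison, and closely related facts appear in Ekström, Karatzas, and Vaicenavicius (2019) and Bayraktar and Wang (2026). The impossibility proof uses a change of measure in the manner of Brown and Low (1996).

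Section 3 values a small experiment in an arbitrary population. Section 4 turns to smooth cutoffs and larger experiments. Section 5 drops knowledge of the population. Appendix A contains the proofs.

## 3 Learning at the Margin

Suppose cell $i$ ends up treated with probability $a_i$. Moving these probabilities away from $a^0$ sacrifices some BATE, but lets decisions respond to evidence. The following concave program balances the two:
$$\Gamma=\frac1K\max_{a\in[0,1]^K,\ \sum_i a_i=k}\Bigg\{\underbrace{\sum_im_i(a_i-a_i^0)}_{\text{change in BATE}}+\underbrace{\sqrt{n\sum_ir_i\,a_i(1-a_i)}}_{\text{value of evidence}}\Bigg\}.\tag{2}$$
Let $N=\sum_ia_i(1-a_i)$ at its maximizer, which is unique. We call $N$ the effective number of **contested cells**.

**Proposition 1 (The value of a small experiment).** *Under Assumption 1:*

*(a) For every $K$, $k$, and $n$, with $C$ depending only on $\kappa$,*
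$$G^*\le\big\{1+Ct\big(1+\sqrt{n/N}\big)\big\}\,\Gamma .$$

*(b) If $N\to\infty$ and $1\ll n/N\ll t^{-2}$, then $G^*\sim\Gamma$.*

In part (b), many cells are contested and each receives many observations, though too few to estimate its departure. The BATE needs no density, and the laws of the departures may differ from cell to cell. Only their variances matter.

The bound is attained by running a simple rule in each contested cell. The **band rule** with target $a\in[0,1]$, half-width $h$, center $q$, and step $\gamma$ keeps the score
$$S_j=(2a-1)h+\gamma\sum_{l\le j}(Y_l-q),\tag{3}$$
where $Y_1,Y_2,\dots$ are the cell's outcomes. It stops at the first $j\ge0$ with $|S_j|\ge h$, and treats the cell if $S_j\ge h$. We take $q=p_i$ and $\gamma=U_i/w_i$, so after $j$ observations the score puts weight $jU_i/w_i$ on the estimated departure. A small correction then enforces the budget and the capacity exactly.

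One case outside the scope of (1) is a baseline with only a few levels.

**Corollary 1 (A tie at the cutoff).** *Under Assumption 1, let $K\to\infty$. Suppose a share $\pi$ of the cells have the same BATE and common values $U$ and $w$, and BATE prioritization treats a share $\alpha$ of them. Let $\pi\alpha(1-\alpha)$ and the distance to every other BATE stay bounded away from zero. If $K\ll n\ll K/U$, then*
$$G^*\sim U\sqrt{\frac{\pi\alpha(1-\alpha)\,n}{Kw}} .$$

## 4 How Large Must the Experiment Be?

We need two definitions. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $z_*\approx0.612$ solve $\phi(z)=2z\bar\Phi(z)$. Set
$$\rho=\Big\{12\int_0^{z_*}(1-z^2)\,\phi(z)^3\,dz\Big\}^{1/2}\approx0.59 .$$
Next, let $\zeta$ have the law $\nu_u$ rescaled to variance one. Let $X_s=\zeta s+B_s$, where $B$ is an independent standard Brownian motion. Define
$$W^{B}(x,\lambda)=\sup_{\tau,A}\mathbb E[(x+\zeta)A-\lambda\tau],\qquad \Psi(b)=2\inf_{\lambda>0}\Big\{\lambda b+\int_{\mathbb R}\big(W^{B}(x,\lambda)-x_+\big)dx\Big\}.$$
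The supremum is over stopping times $\tau$ of $X$ and decisions $A\in\{0,1\}$ made at $\tau$, both possibly randomized. Define $\Psi_1$ in the same way with $\tau$ fixed in advance.

**Proposition 2 (The best gain at the cutoff).** *Under Assumption 2:*

*(a) If $\max\{KU,(KU)^{-2}\}\ll n\ll n^\circ$, then*
$$G^*\sim\frac{gU}2\Big(\frac{3n}{4n^\circ}\Big)^{2/3},\qquad G_1^*\sim\frac{gU}2\Big(\frac{3\rho n}{4n^\circ}\Big)^{2/3}.$$

*(b) If $n/n^\circ\to b\in(0,\infty)$, then $G^*\sim\Psi(b)\,gU/2$ and $G_1^*\sim\Psi_1(b)\,gU/2$, where $0<\Psi_1(b)\le\Psi(b)\le1$.*

*(c) If $n\gg n^\circ$, then $G^*\sim G_1^*\sim gU/2$, the gain from knowing every effect.*

The lower limits in (a) ensure that many cells are sampled, each many times. The range is nonempty because $t\to0$ and $Kt\to\infty$. Since $G^*$ is nondecreasing in $n$, a nonvanishing share of the full gain is attainable exactly when $n$ is at least of order $n^\circ$. For $n^\circ\ll n\ll n^*$, a one-stage experiment collects essentially the whole gain long before raw estimates break even.

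The exponent has a simple source. A band of half-width $h$ around the cutoff holds about $2Kgh$ cells. A cell at distance $x$ needs about $(h^2-x^2)/r$ observations to leave the band. The band therefore costs $4Kgh^3/(3r)$ observations, and it gains $gh^2/2$. The upper bound shows that nothing does better.

A one-stage design cannot stop when a cell's evidence becomes decisive. In range (a), it needs $1/\rho\approx1.69$ times as many people for the same gain. It samples only cells whose chance of changing sides is at least $\bar\Phi(z_*)\approx27\%$, the constant in Kelley's (1939) rule for choosing extreme groups.

### 4.1 The Value of Knowing the Capacity

These savings require knowing where the cutoff will fall.

**Proposition 3 (One experiment for every capacity).** *Under Assumption 2, let any one experiment of size $n$, possibly sequential, be followed by an allocation for each capacity $k=1,\dots,K-1$, with gain $G_k$. Then, for a constant $C$,*
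$$\frac1K\sum_kG_k\le CU\,\frac n{n^*}.$$

An average gain of order $U$ across capacities, which is what the Qini coefficient measures, therefore costs order $n^*$ under every design. Knowing the capacity in advance is what reduces $n^*$ to $n^\circ$.

## 5 Learning How Much There Is to Learn

The band rule uses $U$, $g$, and $w$. We now let the organization know only the baselines, the order of the cells by BATE, and a loose bound on $g$ and $1/w$.

**Proposition 4 (Unknown heterogeneity).** *Let Assumption 2 hold with $g\le\kappa$, and let $n$ lie in the range of Proposition 2(a).*

*(a) There is a procedure whose only inputs are $K,k,n,\kappa$ and $\theta_1,\dots,\theta_K$, and whose gain satisfies $G\sim G^*$ whenever $nU\to\infty$.*

*(b) Form a second population by replacing each $Z_i$ with $\eta Z_i$, where $0<\eta\le1$. If a procedure has nonnegative gain in the second population, its gain in the first is at most*
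$$C\eta^{2/3}e^{CnU}\,G^*,$$
*where $C$ depends on neither $\eta$ nor the procedure.*

The procedure in (a) compares a few pairs of neighboring cells, enlarging the samples until their differences stand out from the noise. It estimates $U$ from those differences and spends the remaining budget on band rules.

Part (b) shows that the condition $nU\to\infty$ is necessary. If $nU$ stays bounded, any procedure that secures a fixed share of the optimum does worse than BATE prioritization when departures are smaller by a suitable constant factor.

## 6 Discussion

The experiment needed to improve on baseline predictions depends on where its observations go as well as on how they are analyzed. Table 2 collects the three sizes that emerge.

**Table 2: Three experiment sizes and their scope.**

| Size | What it buys | What drives it | Scope |
|---|---|---|---|
| $w/U$ | The optimal gain without knowing $U$ (Proposition 4) | A few cells reveal the scale of departures | Proved in the range of Proposition 2(a) |
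| $Kgw/\sqrt U$ | A fixed share of the full gain (Proposition 2) | Order $Kg\sqrt U$ cells can change sides | A smooth cutoff, known in advance |
| $Kw/U$ | A fixed share across capacities (Proposition 3 and Section 2.2) | Every cell is near some cutoff | One experiment serves all capacities |

The results assume that participants can be recruited from chosen cells, that baselines are known, and that departures are bounded and independent. If covariates predict departures across cells, pooling could achieve more. The guarantees concern expected gains, and certifying a realized gain is a separate problem. The constants are asymptotic, and we have not measured their accuracy in small populations. Below the range of Proposition 2(a), the bound in Proposition 1(a) still holds, but we do not claim it is sharp.

## A Proofs

Assumption 1 holds throughout. The letter $C$ denotes constants that may change from line to line. They depend on $\kappa$ and other quantities held fixed, but never on $K$, $n$, or $t$.

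### A.1 Tools

A **rule** for cell $i$ is a stopping time $\tau$ with finite mean and a decision $A\in\{0,1\}$. Both use only that cell's observed outcomes and independent randomization. Define
$$W_i(x,\lambda)=\sup_{\tau,A}\mathbb E[(x+Z_i)A-\lambda\tau].$$
This function is jointly convex, 1-Lipschitz in $x$, and at least $x_+$. So is its one-stage version, in which $\tau$ is chosen before any outcome is seen. For $h>0$, define
$$H_h(x)=\max_{0\le a\le1}\{ax+ha(1-a)\}=x_++\frac{(h-|x|)_+^2}{4h}.$$
It is nondecreasing in $h$. In $x$, its derivative is $1/(2h)$-Lipschitz, and it is affine on each side of $[-h,h]$.

**Lemma A.1 (Posterior).** *Under any design, the departures remain independent given the data. Let $M_i$ and $V_i$ be the posterior mean and variance of $Z_i$. One more observation in cell $i$ changes $M_i$ by a martingale increment of size at most $2\kappa t^2$ and conditional variance at most $V_i^2/(w_i-t)$. Moreover,*
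$$V_i\le\min\{t^2,\ U_i+2t|M_i|\},\qquad \sum_i\mathbb EM_i^2\le Ct^4\,\mathbb E[\text{number of participants}].$$

*Proof.* The likelihood is proportional to a product over cells of factors $(p_i+z_i)^{s_i}(1-p_i-z_i)^{f_i}$, where $s_i$ and $f_i$ count successes and failures. This gives independence. With $\pi=p_i+M_i$, a success raises $M_i$ by $V_i/\pi$ and a failure lowers it by $V_i/(1-\pi)$. Since $V_i\le t^2$ and $\pi(1-\pi)\ge w_i-t\ge1/(2\kappa)$, the claims about increments follow. Summing their variances gives the last inequality.

For the remaining bound, let $P_y$ be the prior of $Z_i$ tilted by $e^{yz}$, with mean $\mu(y)$ and variance $v(y)=\mu'(y)$. The derivative $v'$ is the third central moment, so $|v'|\le2t\mu'$. Hence $v(y)\le U_i+2t|\mu(y)|$.

The posterior is equivalent to the prior, so $M_i$ is interior to the convex hull of the support. Thus $M_i=\mu(y)$ for some $y$. The posterior's density $f$ with respect to $P_y$ is given by a continuous log-concave function on $[-t,t]$. So $\{f\ge1\}$ is a nonempty interval $[z_1,z_2]$, and
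$$(z-z_1)(z-z_2)\{f(z)-1\}\le0\quad\text{on }[-t,t].$$
Integrate against $P_y$. The two laws have equal means, so $V_i\le v(y)$. ∎

**Lemma A.2 (Prices).** *For all $c\in\mathbb R$ and $\lambda\ge0$,*
$$KG^*\le\lambda n+\sum_i\{W_i(m_i-c,\lambda)-(m_i-c)a_i^0\}.$$
*The same holds for $G_1^*$ with the one-stage $W_i$.*

*Proof.* Generate an infinite list of outcomes for each cell in advance. From the viewpoint of cell $i$, the other lists are independent randomization, so a procedure induces a rule $(\tau_i,A_i)$. Since $\sum_i(A_i-a_i^0)=0$, $\mathbb EZ_i=0$, and $\sum_i\tau_i\le n$,
$$KG\le\lambda n+\sum_i\big\{\mathbb E[(m_i-c+Z_i)A_i-\lambda\tau_i]-(m_i-c)a_i^0\big\}.\qquad∎$$

**Lemma A.3 (What one cell can yield).** *There are $C_1,C_2$ depending only on $\kappa$ such that, for $\lambda>0$ and $h=r_i/(4\lambda)$,*
$$W_i(x,\lambda)\le H_{h'}(x),\qquad h'=h\min\{C_1,\ 1+C_2(t+h/t)\}.$$

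*Proof.* Consider any $h'>0$, and let $M$ be the cell's running posterior mean. An increment with conditional variance $\sigma^2$ raises the conditional mean of $H_{h'}(x+M)$ by at most $\sigma^2/(4h')$. It does not raise it at all if $|x+M|>h'+2\kappa t^2$. Suppose that
$$\sigma^2\le r_ih'/h\quad\text{whenever }|x+M|\le h'+2\kappa t^2.\tag{4}$$
Then $H_{h'}(x+M)$ minus $\lambda$ times the number of observations is a supermartingale. Because $M$ is bounded, optional stopping gives
$$\mathbb E[(x+Z_i)A-\lambda\tau]\le\mathbb E[(x+M_\tau)_+-\lambda\tau]\le H_{h'}(x).$$

By Lemma A.1, $\sigma^2\le2\kappa t^4\le C_1r_i$ always. So (4) holds for $h'=C_1h$, and in particular $W_i(x,\lambda)=x_+$ when $|x|\ge C_1h$.

It remains to consider $|x|<C_1h$ and $h'<C_1h$. The states in (4) then have $|M|\le2C_1h+2\kappa t^2$. Lemma A.1 gives $V_i/U_i\le\min\{\kappa,1+C(t+h/t)\}$, and hence $\sigma^2\le r_i\{1+C_2(t+h/t)\}$. This is (4). ∎

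**Lemma A.4 (The band rule).** *Suppose $t^2\ll h\ll t$, $q=p_i+O(t)$, and $\gamma\sim U_i/w_i$. Uniformly in $a\in[0,1]$, rule (3) satisfies*
$$\mathbb EA=a+o(1),\qquad \mathbb E[Z_iA]=2h\{a(1-a)+o(1)\},\qquad \mathbb E\tau\le\frac{4h^2}{r_i}\{a(1-a)+o(1)\}.$$

*Proof.* Let $\mathbb E_q$ refer to independent Bernoulli($q$) outcomes, and put $w_q=q(1-q)$. Under this law, $S$ is a martingale with steps $O(t^2)=o(h)$ and step variance $\gamma^2w_q\sim r_i$. Optional stopping for $S_j$ and $S_j^2-j\gamma^2w_q$ gives
$$\mathbb E_qA=a+o(1),\qquad \mathbb E_q[(S_\tau-S_0)A]=2h\{a(1-a)+o(1)\},\qquad \mathbb E_q\tau=\frac{4h^2}{r_i}\{a(1-a)+o(1)\}.$$

Given $Z_i=z$, the rule stops almost surely. With $d=p_i+z-q=O(t)$, the likelihood ratio at stopping is
$$L=\prod_{j\le\tau}\Big\{1+\frac{d(Y_j-q)}{w_q}\Big\}=e^{y-R},\qquad y=\frac{d(S_\tau-S_0)}{\gamma w_q}=O(h/t),\qquad 0\le R\le Ct^2\tau .$$
Thus $\mathbb E_q|L-1-y|\le C\,\mathbb E_q[y^2+R]=O(h^2/t^2)$, and
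$$\mathbb E[A\mid Z_i=z]=\mathbb E_qA+\frac{d}{\gamma w_q}\,\mathbb E_q[(S_\tau-S_0)A]+O(h^2/t^2).$$
Averaging over $z$ gives the first claim. Multiplying by $z$ before averaging gives the second, because $\mathbb EZ_i=0$, $\mathbb E[Z_id]=U_i\sim\gamma w_q$, and $h^2/t=o(h)$. The third follows from $L\le e^{Ch/t}=1+o(1)$. ∎

The next construction turns separate rules into a feasible procedure. To **assemble** rules with parameter $N$, give the cells independent uniform labels on $[0,1]$ and run their rules in label order. Abandon a rule if it asks for more than $n/\sqrt N$ participants or would exceed the total budget, and give that cell the decision $a_i^0$. Finally, if too many cells are selected, cancel additions to $a^0$ until $k$ remain. If too few are selected, cancel removals. One-stage rules assemble into a one-stage procedure.

**Lemma A.5 (Meeting both constraints).** *Let $N\to\infty$, $\ell>0$, $t^4n=O(\ell^2N)$, and $c\in\mathbb R$. Suppose independent rules $(\tau_i,A_i)$ satisfy*
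$$\sum_i\mathbb E\tau_i\le(1+o(1))n,\qquad\sum_i\mathbb P(A_i\ne a_i^0)=O(N),\qquad\sum_i\mathbb EA_i=k+o(N),$$
*and $A_i=a_i^0$ unless $|m_i-c|\le C\ell$. Then the assembled procedure has*
$$KG\ge\sum_i\mathbb E[(\beta_i-c)(A_i-a_i^0)]-o(\ell N).$$

*Proof.* Imagine every rule run to completion, with posterior means $M_i$. Let $Q$ count the cells with $A_i\ne a_i^0$. Among them, let $I$ be the set whose change is not implemented, and $I_0\subseteq I$ the set abandoned. Then
$$|I|\le2|I_0|+\Big|\sum_iA_i-k\Big|.$$
By independence, the last term has expectation $o(N)$, and $\mathbb EQ^2=O(N^2)$.

By Markov's inequality, the expected number of cells with $\tau_i>n/\sqrt N$ is $O(\sqrt N)$. Fix $\delta\in(0,1)$, and let $T$ be the sum of $\min(\tau_i,n/\sqrt N)$ over cells with labels at most $1-\delta$. Its mean is at most $(1-\delta+o(1))n$ and its variance is $O(n^2/\sqrt N)$, so $\mathbb P(T\ge n)\to0$. Therefore
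$$\mathbb E|I_0|\le O(\sqrt N)+\delta\,\mathbb EQ+\{\mathbb EQ^2\,\mathbb P(T\ge n)\}^{1/2}\le C\delta N+o(N).$$
As $\delta$ is arbitrary, $\mathbb E|I|=o(N)$.

The final allocation has exactly $k$ cells, so we may subtract $c$ from every effect in its gain. The set $I$ is determined by the completed data and the randomization. By Cauchy–Schwarz and Lemma A.1, the value lost is
$$\mathbb E\sum_{i\in I}(m_i-c+M_i)(A_i-a_i^0)\le C\ell\,\mathbb E|I|+\Big(\mathbb E|I|\sum_i\mathbb EM_i^2\Big)^{1/2}=o(\ell N).\qquad∎$$

### A.2 Proofs for Section 3

*Proof of Proposition 1.* The objective in (2) is strictly concave. It is nonpositive at feasible integer points, and positive when a small amount of $a^0$ is moved from cell $k$ to cell $k+1$. So its maximizer $a$ has $N>0$. Put
$$v_i=a_i(1-a_i),\qquad\lambda=\frac12\Big(\frac1n\sum_ir_iv_i\Big)^{1/2},\qquad h_i=\frac{r_i}{4\lambda},\qquad\ell=t^2\sqrt{n/N}.$$
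Then $h_i\asymp\ell$, $\lambda n\asymp\ell N$, $t^4n=\ell^2N$, and
$$\sum_ih_iv_i=\lambda n,\qquad\sum_i4h_i^2v_i/r_i=n.\tag{5}$$

The objective's partial derivatives at $a$ are $m_i+h_i(1-2a_i)$. The optimality conditions therefore give a $c$ such that, with $x_i=m_i-c$, each $a_i$ attains the maximum defining $H_{h_i}(x_i)$. That is, $a_i$ is $(x_i+h_i)/(2h_i)$ clipped to $[0,1]$. It follows that
$$K\Gamma=\sum_ix_i(a_i-a_i^0)+2\lambda n=\lambda n+\sum_i\{H_{h_i}(x_i)-x_ia_i^0\}\ \ge\ \lambda n.\tag{6}$$

(a) Let $\epsilon=C_2(t+\max_ih_i/t)$. Lemma A.3 gives $W_i(x,(1+\epsilon)\lambda)\le H_{h_i}(x)$. By Lemma A.2 and (6),
$$KG^*\le K\Gamma+\epsilon\lambda n\le(1+\epsilon)K\Gamma .$$

(b) The hypotheses give $t^2\ll\ell\ll t$, so $\epsilon\to0$. For the lower bound, fix $\delta\in(0,1/2)$. In cell $i$, use half-width $h_i$, center $p_i$, and step $U_i/w_i$, as follows.

- If $\delta\le a_i\le1-\delta$, run the band rule with target $a_i$.
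- If $a_i<\delta$, run it with target $\delta$ with probability $a_i/\delta$. Otherwise set $A_i=0$ without sampling.
- If $a_i>1-\delta$, run it with target $1-\delta$ with probability $(1-a_i)/\delta$. Otherwise set $A_i=1$ without sampling.

Lemma A.4 applies along every sequence of cells, so uniformly in $i$,
$$\mathbb EA_i=a_i+o(v_i),\qquad\mathbb E[Z_iA_i]\ge2(1-\delta-o(1))h_iv_i,\qquad\mathbb E\tau_i\le(1+o(1))\,4h_i^2v_i/r_i .$$
Together with (5), these give the first and third conditions of Lemma A.5.

For the second condition, let $e_i=\mathbf 1\{x_i>0\}$. Then $|a_i-e_i|=\min(a_i,1-a_i)\le2v_i$. Both $e$ and $a^0$ select initial segments of the cells, so $\sum_i|e_i-a_i^0|=|\sum_i(e_i-a_i)|\le2N$. Hence $\sum_i|a_i-a_i^0|\le4N$.

For the last condition, suppose $x_i>\max_jh_j$. Then $a_1=\dots=a_i=1$, so $i\le k$ and $A_i=a_i^0$. The case $x_i<-\max_jh_j$ is symmetric.

Since $|x_i|<h_i$ whenever $v_i>0$, Lemma A.5 with (5) and (6) yields
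$$KG^*\ge\sum_ix_i(a_i-a_i^0)+2(1-\delta)\lambda n-o(\ell N)\ge(1-2\delta-o(1))K\Gamma .$$
Let $\delta\downarrow0$. ∎

*Proof of Corollary 1.* Take $a_i=\alpha$ in the tied group and $a_i=a_i^0$ elsewhere, and compute $\lambda$ and $h_i$ from this point. All $h_i$ tend to zero. So the optimality conditions above eventually hold, with $c=m_k-(2\alpha-1)h_k$. By concavity this point is the maximizer. It has $N=\pi\alpha(1-\alpha)K$, and its first sum in (2) is zero. Proposition 1(b) gives the result. ∎

### A.3 Proofs for Section 4

From now on Assumption 2 holds and $x_i=m_i-m_k$, so $x_ia_i^0=(x_i)_+$. Cells with $x_i\to0$ have $U_i\sim U$ and $w_i\sim w$.

Let $\ell\to0$ with $N=Kg\ell\to\infty$. On bounded sets, the points $x_i/\ell$ have spacing $(1+o(1))/N$. Suppose numbers $f_i$ are uniformly bounded and vanish unless $|x_i|\le C\ell$. Suppose also that, for almost every $x$, $f_i\to f(x)$ whenever $x_i/\ell\to x$. Bounded convergence then gives
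$$\frac1N\sum_if_i\to\int f(x)\,dx.\tag{7}$$

**Lemma A.6 (From one cell to the population).** *Let $\ell=O(t)$, $N=Kg\ell\to\infty$, $j_0=\ell^2/r$, and $n/(Nj_0)\to b\in(0,\infty)$. Suppose that for each $x$ and $\lambda>0$,*
$$\widetilde W_i(x,\lambda):=W_i(\ell x,\lambda\ell/j_0)/\ell\to W(x,\lambda)$$
*along every sequence of cells with $x_i=O(\ell)$. Put $\Lambda(\lambda)=\int\{W(x,\lambda)-x_+\}dx$. Then*
$$\frac{G^*}{g\ell^2}\to\inf_{\lambda>0}\{\lambda b+\Lambda(\lambda)\}.$$
*The same holds for $G_1^*$ with one-stage values.*

*Proof.* By Lemma A.3, $\widetilde W_i(x,\lambda)-x_+$ is at most $C/\lambda$ and vanishes for $|x|\ge C/\lambda$. Lemma A.2 with $c=m_k$, the Lipschitz property, and (7) give the upper bound.

*Rules at a fixed price.* The limit $W$ is jointly convex. So for almost every $\lambda$, it is differentiable at $(x,\lambda)$ for almost every $x$. Fix such a $\lambda$. Give each cell with $|x_i|<C\ell/\lambda$ a rule within $o(1)$ of attaining $\widetilde W_i(x_i/\ell,\lambda)$. Leave the other cells unsampled at $a_i^0$. Evaluating the same rule at any $(x',\lambda')$ shows that
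$$\widetilde W_i(x',\lambda')\ge\widetilde W_i(x_i/\ell,\lambda)+(x'-x_i/\ell)\,\mathbb EA_i-(\lambda'-\lambda)\,\mathbb E\tau_i/j_0-o(1).$$
Taking $\lambda'=\lambda/2$ shows that $\mathbb E\tau_i/j_0$ is bounded. As $x_i/\ell\to x$, every limit point of $(\mathbb EA_i,-\mathbb E\tau_i/j_0)$ is a subgradient of $W$ at $(x,\lambda)$. It therefore equals the gradient for almost every $x$. By (7),
$$\frac1N\sum_i(\mathbb EA_i-a_i^0)\to\int\partial_x\{W(x,\lambda)-x_+\}\,dx=0,$$
because the function in braces is Lipschitz with compact support. Likewise,
$$\frac1{Nj_0}\sum_i\mathbb E\tau_i\to b_\lambda:=-\int\partial_\lambda W\,dx,\qquad\frac1{N\ell}\sum_i\mathbb E[(\beta_i-m_k)(A_i-a_i^0)]\to\Lambda(\lambda)+\lambda b_\lambda .$$
Call these two limits the cost and the value of the family of rules.

*Matching the budget.* Not sampling has cost and value zero. Randomizing independently in each cell among finitely many families produces any convex combination of their costs and values. Let $F(b')$ be the supremum of the value over combinations with cost at most $b'$. It is concave, nondecreasing, and at most $b'+\Lambda(1)$. Each combination with cost at most $b$ satisfies Lemma A.5, so $\liminf G^*/(g\ell^2)\ge F(b)$.

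Let $\lambda_0\ge0$ be a supergradient of $F$ at $b$. For almost every $\lambda>\lambda_0$,
$$\Lambda(\lambda)\le F(b_\lambda)-\lambda b_\lambda\le F(b_\lambda)-\lambda_0b_\lambda\le F(b)-\lambda_0b .$$
Letting $\lambda\downarrow\lambda_0$ gives $\inf_\lambda\{\lambda b+\Lambda(\lambda)\}\le F(b)$. Every step also applies to one-stage rules. ∎

*Proof of Proposition 2(a).* Take $\ell=\{nr/(Kg)\}^{1/3}$ in Lemma A.6. Then $b=1$ and $\ell^2=U(n/n^\circ)^{2/3}$. The hypotheses say that $t^2\ll\ell\ll t$ and $N\to\infty$.

*Step 1: sequential designs.* Lemma A.3 gives $\limsup\widetilde W_i(x,\lambda)\le H_{1/(4\lambda)}(x)$. By Lemma A.4, the band rule with half-width $\ell/(4\lambda)$ and target $a$ has scaled value at least $ax+a(1-a)/(4\lambda)-o(1)$. Hence $W(x,\lambda)=H_{1/(4\lambda)}(x)$ and $\Lambda(\lambda)=1/(96\lambda^2)$. The claim for $G^*$ follows from
$$\inf_{\lambda>0}\Big\{\lambda b+\frac1{96\lambda^2}\Big\}=\frac12\Big(\frac{3b}4\Big)^{2/3}.\tag{8}$$

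*Step 2: the one-stage limit.* Let $M^{(j)}$ be the cell's posterior mean after $j$ observations. The scaled one-stage value is
$$\sup_j\{\mathbb E(x+M^{(j)}/\ell)_+-\lambda j/j_0\}.$$
Since $\mathbb E(M^{(j)}/\ell)^2\le Cj/j_0$, only $j=O(j_0)$ matters. For such $j$, Lemma A.1 bounds the expected square of each posterior variance along the way by $(1+o(1))U_i^2$. Thus $\mathbb E(M^{(j)})^2\le(1+o(1))jr_i$.

Let $S=(U_i/w_i)\sum_{l\le j}(Y_l-p_i)$. Then
$$\mathbb E[M^{(j)}S]=\mathbb E[Z_iS]=jr_i,\qquad\mathbb ES^2=jr_i\{1+(j-1)U_i/w_i\}=(1+o(1))jr_i,$$
so $\mathbb E(M^{(j)}-S)^2=o(\ell^2)$. Given $Z_i$, the sum $S$ has independent steps of size $o(\ell)$, mean $O(\ell^2/t)=o(\ell)$, and variance $(1+o(1))jr$. If $j/j_0\to\sigma^2$, the central limit theorem therefore shows that $M^{(j)}/\ell$ converges in law to $\sigma\xi$, with $\xi$ standard normal. Second moments are bounded and $j_0\to\infty$, so
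$$W(x,\lambda)=\sup_{\sigma\ge0}\{\mathbb E(x+\sigma\xi)_+-\lambda\sigma^2\}.$$

*Step 3: the one-stage constant.* For $x\ne0$ and $z=|x|/\sigma$, the expression in braces minus $x_+$ is
$$\sigma\{\phi(z)-z\bar\Phi(z)\}-\lambda\sigma^2 .$$
Its derivative in $\sigma$ is $\phi(z)-2\lambda\sigma$. At a critical point, $2\lambda|x|=z\phi(z)$, and the expression equals $\sigma\{\phi(z)/2-z\bar\Phi(z)\}$. The ratio
$$\frac{z\bar\Phi(z)}{\phi(z)}=\int_0^\infty e^{-y-y^2/(2z^2)}\,dy$$
increases strictly from 0 to 1. So the critical value is positive exactly when $z<z_*$.

Because $z\phi(z)$ increases on $[0,z_*]\subset[0,1]$, the maximizer for $2\lambda|x|<z_*\phi(z_*)$ is unique and equals $\sigma=\phi(z)/(2\lambda)$. When the inequality is reversed, it is $\sigma=0$. Differentiating the supremum and changing variables from $x$ to $z$ gives
$$-\Lambda'(\lambda)=\int\sigma^2\,dx=\frac2{(2\lambda)^3}\int_0^{z_*}(1-z^2)\phi(z)^3\,dz=\frac{\rho^2}{48\lambda^3}.$$
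Since $\Lambda(\infty)=0$, we have $\Lambda(\lambda)=\rho^2/(96\lambda^2)$. Substituting $\lambda=\rho\lambda'$ reduces the infimum to (8) with $b=\rho$. ∎

*Proof of Proposition 2(b) and (c).* Take $\ell=\sqrt U$, so that $j_0=w/U$ and $Nj_0=n^\circ$. By Lemma A.6, the limits in (b) follow once we show $\widetilde W_i\to W^B$. Fix $(x,\lambda)$, and measure time in units of $j_0$ participants.

In either the Bernoulli or the Brownian problem, a rule at least as good as not sampling has expected duration at most $C/\lambda$. Group time into blocks of length $\delta$, each containing $\lceil\delta j_0\rceil$ participants in the Bernoulli problem. Delaying a stop to the end of its block costs at most $\lambda\delta+o(1)$. Forcing a stop after $\lceil T/\delta\rceil$ blocks costs at most $C/(\lambda T)$, by Markov's inequality. It therefore suffices to compare the problems for a fixed block length and a fixed number of blocks. By sufficiency, rules may be taken to depend only on block sums, or increments of $X$, and randomization.

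Add an independent uniform variable on $(-1/2,1/2)$ to each Bernoulli block sum. This loses no information, since rounding recovers the sum. Then subtract $\lceil\delta j_0\rceil p_i$ and multiply by $\sqrt U/w$. Given $Z_i=\sqrt U z$, the result converges in total variation to the normal law with mean $\delta z$ and variance $\delta$, uniformly for bounded $z$. This follows from the de Moivre–Laplace local limit theorem and Scheffé's lemma.

Each rule for one problem is thus a rule for the other, with payoffs given $z$ that differ by a uniform $o(1)$. The Gaussian payoffs are Lipschitz in $z$, uniformly over rules. Also, $Z_i/\sqrt U$ converges in law to $\zeta$ with bounded support. So the values converge. The same argument applies when durations are fixed in advance.

Since $X_s/s\to\zeta$, both versions of $W^B(x,\lambda)$ increase to $\mathbb E(x+\zeta)_+$ as $\lambda\downarrow0$. So both versions of $\Lambda(\lambda)$ increase to
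$$\int\{\mathbb E(x+\zeta)_+-x_+\}\,dx=\mathbb E\zeta^2/2=1/2 .$$
For every $\lambda_0>0$, we have $\inf_\lambda\{\lambda b+\Lambda(\lambda)\}\ge\min\{\lambda_0b,\Lambda(\lambda_0)\}$. Hence $0<\Psi_1(b)\le\Psi(b)\le1$, and $\Psi_1(b)\to1$ as $b\to\infty$.

Monotonicity in $n$ now gives the lower bound in (c). For the upper bound, even an allocation that sees every departure has
$$KG\le\sum_i\{\mathbb E(x_i+Z_i)_+-(x_i)_+\}\sim KgU/2,$$
by (7). ∎

*Proof of Proposition 3.* Let $d=\min|m'|/K$ and $c_k=(m_k+m_{k+1})/2$, so that $|m_i-c_k|\ge|i-k-\tfrac12|\,d$. Let $M_i$ be the final posterior means. Subtracting $c_k$ from every effect and conditioning on the data gives
$$KG_k\le\sum_i\mathbb E\big(|M_i|-|m_i-c_k|\big)_+ .$$
The midpoint rule underestimates the integral of a convex function, so $\sum_k(y-|i-k-\tfrac12|d)_+\le y^2/d$ for $y\ge0$. By Lemma A.1,
$$\frac1K\sum_kG_k\le\frac1{K^2d}\sum_i\mathbb EM_i^2\le\frac{Cnt^4}K\asymp U\frac n{n^*}.\qquad∎$$

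### A.4 Proofs for Section 5

Put $h=\{3nr/(4Kg)\}^{1/3}$ and $N=Kgh$. By Proposition 2(a), $KG^*\sim hN/2$. Also $t^4n\asymp h^2N$, $t^2\ll h\ll t$, and $N\to\infty$.

*Proof of Proposition 4(a).*

*Step 1: the procedure.* Let $D=\lceil\sqrt K\rceil$. The pilot runs through stages $s=\lfloor\log_4n\rfloor,\dots,3$, in decreasing order. Stage $s$ recruits $j_s=\lceil n4^{-s}\rceil$ new participants in each of the cells $k+lD$ and $k+lD+1$, for $l=1,\dots,s$. From that stage's sample means, it computes
$$\hat U_s=\frac1{2s}\sum_{l=1}^s(\bar Y_{k+lD}-\bar Y_{k+lD+1})^2 .$$
The pilot stops at the first stage with $\hat U_s\ge s^2/j_s$ and sets $\hat U=\hat U_s$.

It then recruits $j_s$ new participants in each of cells $k$ and $k+d$, where $d=\lceil K\hat U^{1/4}\rceil$. From their means it sets $q=\bar Y_k$ and
$$\hat w=\max\Big\{q(1-q),\frac1\kappa\Big\},\qquad\frac1{\hat g}=\max\Big\{\frac{(\bar Y_k-\theta_k)-(\bar Y_{k+d}-\theta_{k+d})}{d/K},\ \frac1\kappa\Big\}.$$
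If no stage stops, or a required cell does not exist, the procedure keeps $a^0$, and we put $\hat U=0$. The pilot is always affordable, since $2n\sum_{s\ge3}(2s+2)4^{-s}<n$.

Let $\hat h=\{3n\hat U^2/(4K\hat g\hat w)\}^{1/3}$ and $\hat N=K\hat g\hat h$. Each cell with $|i-k|<\hat N$ that the pilot did not sample receives the band rule with half-width $\hat h$, center $q$, step $\hat U/\hat w$, and target
$$a_i=\frac12\Big(1+\frac{k-i}{\hat N}\Big).$$
All other cells keep $a_i^0$. The rules are assembled with parameter $\hat N$ and the remaining budget.

*Step 2: the pilot is consistent and cheap.* Let $E_s$ be the largest absolute sampling error among the $2s$ means at stage $s$. Let $U_s^\circ\le Ct^2$ be $\hat U_s$ with each mean replaced by $p_i+Z_i$. Define these for all stages, whether or not they are run. The triangle and Hoeffding inequalities give
$$\big|\hat U_s^{1/2}-(U_s^\circ)^{1/2}\big|\le\sqrt2\,E_s,\qquad\mathbb P(j_sE_s^2\ge y)\le4se^{-2y}.\tag{9}$$
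Since $n\ll K^2$, the paired cells lie within $O(\sqrt K\log K)=o(K)$ positions of $k$. Neighboring values of $p_i$ differ by $O(1/K)=o(t)$. Hence $\mathbb EU_s^\circ\sim U$ uniformly in $s$.

Let $s_*$ be the largest stage with $s^2/j_s\le U/4$. Because $nU\to\infty$, we have $s_*\to\infty$. Apply (9), and apply Hoeffding's inequality to the $s$ independent terms of $U_s^\circ$. A union bound shows that, with probability tending to one,
$$E_s^2\le s/j_s\quad\text{and}\quad|U_s^\circ-\mathbb EU_s^\circ|\le t^2s^{-1/3}\qquad\text{for all stages }s\ge s_* .$$
On this event $\hat U_{s_*}\sim U$, so the pilot stops at some $s\ge s_*$ and uses $o(n)$ participants. At that stage $E_s^2\le\hat U/s$, so (9) gives $\hat U\sim U$.

The last two sample means have conditional variance at most $1/j_s\le\hat U/s^2=o(t^2)$, and $d/K\asymp\sqrt t$. So, with probability tending to one, $|q-p_k|\le2t$ and the estimated slope is $1/g+o(1)$.

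We conclude that there are deterministic $\epsilon_n\to0$ and an event $\mathcal E$, determined by the pilot, with $\mathbb P(\mathcal E)\to1$ and the following properties. On $\mathcal E$, the ratios $\hat U/U$, $\hat g/g$, and $\hat w/w$ are within $\epsilon_n$ of one, $|q-p_k|\le2t$, and the pilot uses at most $\epsilon_nn$ participants.

*Step 3: the gain on $\mathcal E$.* Condition on the pilot. Unsampled cells keep their original laws. Pilot cells contribute nothing to the gain, and only $O(1+\hat N/D)=o(N)$ of them lie in the band. Summing over the other cells in the band,
$$\sum a_i(1-a_i)\sim\frac N3,\qquad\sum(a_i-a_i^0)=o(N),\qquad\sum x_i(a_i-a_i^0)\sim-\frac{hN}6 .$$
By Lemma A.4, the expected number of observations is at most $(1+o(1))\,4h^2N/(3r)=(1+o(1))n$. Lemma A.5 with $\ell=h$ then shows that $K$ times the conditional gain is at least
$$-\frac{hN}6+\frac{2hN}3-o(hN)=(1-o(1))\,KG^*.$$
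This holds along every sequence of pilot outcomes in $\mathcal E$, and so uniformly on $\mathcal E$.

*Step 4: the loss off $\mathcal E$.* Always $\hat N/N\le C(\hat U/U)^{2/3}$, because $\hat g\le\kappa$ and $\hat w\ge1/\kappa$. At most $2\hat N$ decisions change, each in a cell with $|x_i|\le C\hat N/K$. By Cauchy–Schwarz and Lemma A.1, $K$ times the conditional gain is at least
$$-C\hat N^2/K-C(\hat Nt^4n)^{1/2}\ge-ChN\{1+(\hat U/U)^{4/3}\}.$$
By Hölder's inequality, this contributes $o(hN)$ off $\mathcal E$, provided $\mathbb E\hat U^2=O(t^4)$.

To verify the proviso, suppose the pilot stops at stage $s$ with $\hat U>4U_s^\circ$. Then (9) gives $8E_s^2\ge\hat U\ge s^2/j_s$. Integrating the tail bound in (9),
$$\mathbb E\hat U^2\le Ct^4+64\sum_s\mathbb E\big[E_s^4\,\mathbf 1\{j_sE_s^2\ge s^2/8\}\big]\le Ct^4+\frac C{n^2}\sum_{s\ge3}16^ss^5e^{-s^2/4}=O(t^4),$$
since $nt^2\to\infty$. ∎

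*Proof of Proposition 4(b).* Let $Q=\sum_i|A_i-a_i^0|$, so that $Q/2$ cells are added and $Q/2$ are dropped. The indices of the added cells exceed those of the dropped cells by at least $(Q/2)^2$ in total. With $c_0=\min|m'|/4$, Cauchy–Schwarz and Lemma A.1 give
$$KG\le-\frac{c_0}K\,\mathbb EQ^2+Ct^2\sqrt{n\,\mathbb EQ}.\tag{10}$$

Let $\mathbb E'$ refer to the second population, where (10) holds with $\eta t$ in place of $t$. Nonnegative gain there implies $\mathbb E'Q^2\le CK\eta^2t^2\sqrt n\,(\mathbb E'Q^2)^{1/4}$. Therefore
$$(\mathbb E'Q^2)^{1/2}\le C(K\eta^2t^2\sqrt n)^{2/3}\le C\eta^{4/3}N .$$

Generate both populations from the same $Z$. Given $Z$, let $L$ be the likelihood ratio of the data under the first population relative to the second. Each participant contributes a factor whose conditional second moment under $\mathbb E'$ is at most $1+2\kappa t^2$. Thus $\mathbb E'L^2\le e^{2\kappa nt^2}$, and
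$$\mathbb EQ=\mathbb E'[LQ]\le C\eta^{4/3}e^{\kappa nt^2}N .$$
Substituting into (10) gives $KG\le C\eta^{2/3}e^{\kappa nt^2/2}\,hN$. The claim follows because $t^2\asymp U$ and $hN\asymp KG^*$. ∎
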